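# The Worst-Case Trade-off Between Leveling Time and Pumping Work in Rate-Limited Open-Channel Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to absolute constants, how the worst-case time needed to level an open-channel network (OCN) depends on the work available to its pumps. The model is hydrostatic: there are $n$ channels with vertical banks and arbitrary areas, all levels obey a common rate limit, and junction throughput is unrestricted. Units are chosen so that unlimited pumping takes time at most $2$ and the initial imbalance stores energy at most $1/2$. With a work budget $E$, the worst-case leveling time is of order
$$1+\min\left\{\ln n,\ \sqrt{\ln n\cdot\ln\Big(1+\frac{\ln n}{\ln^2(1+E)}\Big)}\right\}.$$
Thus gravity alone needs time of order $\ln n$, a fixed positive budget needs $\sqrt{\ln n\,\ln\ln n}$, and bounded time requires a budget polynomial in $n$. The lower bound holds for all schedules on a single canal. The upper bound is attained by a centrally planned schedule. We also give a distributed consensus rule whose slowdown is logarithmic in the diameter, apart from an additive term independent of the rate limit. On every graph, suitable channel areas force this slowdown on all volume-preserving consensus protocols.

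## I. Introduction

Drainage and irrigation networks must redistribute water after storms, droughts and failures. Their levels cannot be changed arbitrarily fast, and their actuators are of two kinds. Gates let water run downhill at no cost, whereas pumps lift it and consume energy. An operator therefore needs to know how much time a given amount of pumping can save.

Fabris, Bellinazzi, Furlanetto and Cenedese [1] formulated the leveling of an OCN as average consensus on a line graph, with bounds on the level increments. They allow both gates and pumps, and enforce the bounds by slowing down a Metropolis–Hastings iteration. They prove exponential convergence and leave its improvement open. Their analysis does not say how fast leveling can be, or whether pumps are needed.

Several lines of work address parts of this question. Consensus under input saturation is treated in [2], and sum-preserving iterations with ramp-rate limits in [3], [4]. Convergence times without rate limits are studied in [5], [6], and the minimization of pumping cost on a given network in [7]. The water transport problem [8]–[10] concerns the levels that gravity can produce and the number of gate operations required. Trajectory lengths have been bounded for robot formations [11] and gradient flows [12]. To our knowledge, no earlier result relates rate-limited leveling time to pumping work.

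**Contributions:** Under the hydrostatic model of Assumption 1, we find the order of the worst-case leveling time for every network size and every work budget (Theorem 1). For large $n$, the main regimes are as follows.

| Work budget | Order of the worst-case time |
|---|---|
| $0\le E\le 1/n$ | $\ln n$ |
| $1/n\le E\le 1$ | $\sqrt{\ln n\cdot\ln((\ln n)/E)}$ |
| $E=1$ | $\sqrt{\ln n\,\ln\ln n}$ |
| $e^{\sqrt{\ln n}}\le E\le n$ | $\ln n/\ln E$ |
| $E\ge n$ | $1$ |

The lower bound makes no assumption on information, memory or computation. In particular, any controller that always finishes within a constant factor of the minimum time must sometimes spend $n^{\Omega(1)}$ times the energy stored in the imbalance.

For operation by gates, we give a distributed discrete-time rule that uses the same max-consensus primitive as [1] (Theorem 2). With equal areas, increment limit $c$ and diameter $\phi$, it reduces an imbalance $W$ to $\gamma$ in
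$$O\big((W/c)\ln(4\phi)+n^2\lceil\log_2(W/\gamma)\rceil\big)$$
steps. The rule of [1] can need $\Omega(n^2W/c)$ steps merely to halve the imbalance. With worst-case areas, the factor $\ln\phi$ is necessary for consensus protocols on every graph (Theorem 3).

Some ingredients have known antecedents. The leaf count in Appendix C adapts the counting of trees of bounded rank [13]. The shrinking dead band resembles the collapsing sandpiles of [14], and its feasibility proof is a discrete form of the homogeneity argument of Bénilan and Crandall [15]. The variance estimate in Appendix D is standard in averaging [5].

**Paper organization:** Section II fixes the model. Section III states the problem, gives the two constructions and presents the trade-off. Section IV treats the distributed rule, and Section V compares it with earlier ones. Section VI concludes. The proofs are in the Appendix.

## II. Preliminaries

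### A. Basic notation

We write $u_+=\max\{u,0\}$, and $\mathbf 1$ for the all-ones vector. The *imbalance* of a vector $x$ is $W(x)=\max_i x_i-\min_i x_i$. The symbols $O$, $\Omega$ and $\Theta$ hide absolute constants. "Large $n$" means larger than an absolute constant.

### B. Graph-based OCN model

As in [1], the channels are the edges of a connected graph of junctions, and $\mathcal G=(\mathcal V,\mathcal E)$ is its line graph. Two channels are thus adjacent when they share a junction. Channel $i$ has neighborhood $\mathcal N_i$ and degree $d_i$, and $\phi$ is the diameter of $\mathcal G$. An OCN is a *canal* if $\mathcal G$ is a path.

Channel $i$ has level $x_i$ and surface area $a_i>0$, where $\sum_i a_i=1$. A set $S$ of channels has area $a(S)=\sum_{i\in S}a_i$ and signed volume $\sum_{i\in S}a_ix_i$. The target level is $\alpha=\sum_i a_ix_i(0)$.

### C. Review of consensus protocols

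**Definition 1.** A *consensus protocol* is a rule producing $x(k+1)=Q(k)x(k)$, where $Q(k)$ is row-stochastic, $a^\top Q(k)=a^\top$, and $Q_{ij}(k)=0$ for distinct nonadjacent $i,j$. The matrix $Q(k)$ may depend on the entire network and its history.

For equal areas these matrices are doubly stochastic. The protocol of [1] takes $\alpha=0$ and
$$Q(k)=\eta(k)\,\mathrm{Id}+(1-\eta(k))P,\qquad 0<1-\eta(k)\le\min\Big\{1,\frac{c(k)}{\omega\|x(k)\|_\infty}\Big\}.\tag{1}$$
Here $P$ is the Metropolis–Hastings matrix, $c(k)$ is the smallest increment limit in the network, and $\omega=2d_M/(1+d_M)$ for the maximum degree $d_M$.

## III. The role of pumping in the regulation of open-channel networks

### A. Setup and problem formulation

**Assumption 1.** Banks are vertical and each channel has a single level. Adjacent channels can exchange water in either direction and at any rate. All levels obey the same rate limit. Lifting water costs volume times head, and lowering it is free.

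We choose units so that $x(0)\in[-1,1]^{\mathcal V}$ and the rate limit is $1$. A *schedule* is a family of locally integrable flows $f_{ij}=-f_{ji}$ on the edges such that, almost everywhere,
$$a_i\dot x_i=-\sum_{j\in\mathcal N_i}f_{ij},\qquad |\dot x_i|\le1 .\tag{2}$$
Its *work* is
$$\Pi=\int_0^\infty\sum_{\{i,j\}\in\mathcal E}\big(f_{ij}(t)\,(x_j(t)-x_i(t))\big)_+\,dt .$$
For comparison, the energy stored in the imbalance is $\frac12\sum_i a_i(x_i(0)-\alpha)^2\le\frac12$.

Let $T_E$ be the infimum of the times at which a schedule with $\Pi\le E$ can reach $\alpha\mathbf 1$. With unlimited work, the minimum time is $\|x(0)-\alpha\mathbf 1\|_\infty\le2$. It is attained by moving every level linearly.

**Problem 1.** Determine $\Gamma(n,E)$, the supremum of $T_E$ over all OCNs with at most $n$ channels, all areas, and all initial levels in $[-1,1]$.

The answer involves
$$K=\ln n,\quad g=\ln(1+E),\quad I=\ln(1+K/g^2),\quad \Lambda=\min\{K,\sqrt{KI}\},\tag{3}$$
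with $\Lambda=K$ when $E=0$.

### B. Proposed leveling schedule

The schedule levels small groups of channels first and then merges them. Gravity performs one merge at a time. Pumps can perform several generations of merges at once, at a cost exponential in their number. We therefore pump hardest where the successive group means fluctuate most, since such regions have small total area.

By Lemma 1 in Appendix A, $\mathcal G$ has a spanning tree in which every subtree $C$ with at least two vertices can be split into

1. two subtrees, each of area at least $a(C)/6$; or
2. one vertex and at most three subtrees, each of the latter having area less than $a(C)/6$.

Split recursively, starting from $\mathcal V$, and call the resulting subtrees *cells*. A cell is *terminal*, and is not split, if it is a single channel or has depth
$$J=\lceil\log_{6/5}(2n^2)\rceil .$$

Let $y(C)$ be the area-weighted mean of $x(0)$ on a subtree $C$. Call $C$ *flat* when all its channels are at level $y(C)$. For a split of type 1 into $C',C''$, set $\sigma(C)=|y(C')-y(C'')|/2$. Set $\sigma(C)=1$ for type 2, and $\sigma(C)=0$ for a terminal cell. Every child $C'$ of $C$ satisfies
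$$|y(C')-y(C)|\le2\sigma(C).\tag{4}$$

Lemma 2 supplies two operations.

- A *gravity move* makes $C$ flat once its children are flat. It takes time at most $6\sigma(C)$ and no work.
- A *pump move* makes $R$ flat once it is partitioned into $q$ flat subtrees $C$. It takes time $\max_C|y(C)-y(R)|$ and work at most $(q-1)a(R)$.

For $E>0$ and a parameter $\lambda>0$, define
$$s_*=\Big\lfloor\log_4\frac{E}{4J}\Big\rfloor,\qquad s_r=(s_*+r)_+,\qquad\theta_r=\lambda(s_r+1)\qquad(r=0,1,\dots).$$

The moves are planned from the top down, in *stages*. A stage has a nonterminal top cell $R$, an *epoch* $r$ and a counter $v$. The first stage has $(R,r,v)=(\mathcal V,0,0)$. For $R$ and its descendants put
$$z(C)=|y(C)-y(R)|+2\sigma(C)\le4 .$$

Follow every branch downward from $R$, beginning with $R$ itself. Stop at the first cell $C$ that is terminal, lies $s_r$ generations below $R$, or has $z(C)>\theta_r$. These *stopping cells* partition $R$.

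Each nonterminal child of a stopping cell $C$ starts a new stage. Its epoch and counter are $(r,v+z(C)^2)$ if $v+z(C)^2\le216$, and $(r+1,0)$ otherwise.

Execution is from the bottom up. Each terminal cell is first made flat by a pump move from its single channels. Each stage then applies a gravity move to its nonterminal stopping cells, followed by a pump move that makes $R$ flat. Every move starts as soon as its inputs are flat, so simultaneous moves involve disjoint cells.

**Proposition 1.** For every OCN with at most $n$ channels and every $E\ge1/n$, this schedule has work at most $E$ and duration at most
$$4+4\lambda J+\frac{928}{\lambda}S,\qquad S=\sum_{r:\ \theta_r<4}\frac1{s_r+1}.\tag{5}$$

### C. A canal that is hard to level

A large flow cannot cheaply cross a stretch whose levels go up and down many times. Fine oscillations therefore hold coarser ones in place, and the scales have to be removed in sequence.

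Fix $H\ge1$, integers $B_1,\dots,B_H$ and amplitudes $\sigma_0=\sigma_1,\sigma_2,\dots,\sigma_H$ such that
$$12\mid B_j,\qquad B_j\ge264,\qquad0<\sigma_j\le10^{-3},\qquad\sigma_j\le2\sigma_{j-1}.\tag{6}$$

Take a canal of $3N$ equal channels, where $N=B_1\cdots B_H$. Its left third starts at level $1$ and its right third at level $-1$. The middle third is the *reach* of order $0$. Each reach of order $j-1$ is divided into $B_j$ equal consecutive reaches of order $j$, its children. Reaches of order $H$ are single channels.

Assign a *nominal level* to each reach, starting with $0$ at order $0$. A reach of order $j-1$ with nominal level $y$ is *active* if $|y|<1/2$. In that case its children are grouped in consecutive *blocks* of twelve. Within each block their nominal levels are $y\pm\sigma_j$, with signs
$$+\,+\,+\,-\,-\,-\,-\,-\,-\,+\,+\,+ .$$
The children of an inactive reach inherit its nominal level. Each channel starts at its nominal level, so $\alpha=0$.

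**Proposition 2.** Suppose that (6) holds and that
$$E\sum_{j=1}^H\frac{\exp\big(10\sum_{1\le l<j}\sigma_l^2\big)}{B_j\sigma_j^2}\le10^{-4}.\tag{7}$$
Then every schedule of work at most $E$ on this canal satisfies
$$W(x(t))\ge0.9\qquad\text{for }0\le t\le\frac1{400}\sum_{j=1}^H\sigma_j-\frac14 .$$

### D. The time–work trade-off

Optimizing the two constructions gives matching bounds.

**Theorem 1.** Under Assumption 1, there are absolute constants $\kappa_1,\kappa_2>0$ such that, for all $n\ge2$ and $E\ge0$,
$$\kappa_1(1+\Lambda)\le\Gamma(n,E)\le\kappa_2(1+\Lambda),$$
with $\Lambda$ as in (3). The lower bound holds already for canals with equal areas, and for the weaker goal of reducing the imbalance from $2$ to below $0.9$.

The upper bound is proved in Appendix B and the lower bound in Appendix C.

**Remark 1.** Throughput limits and pump losses can only increase $T_E$, so the lower bound persists when they are added. Also, work is invariant under a change of time. For a common time-varying limit $c(t)>0$, the theorem therefore applies to $\int_0^T c(t)\,dt$ in place of $T$.

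## IV. Distributed implementation with gates

We return to discrete time, with the constraint
$$\|x(k+1)-x(k)\|_\infty\le c(k),\qquad0<c(k)\le\bar c .\tag{8}$$
As in [1], different download and upload limits are handled by taking their minimum. Both $c(k)$ and $W(x(k))$ are obtained by max-consensus between updates.

Define edge weights and a dead-band function by
$$w_{ij}=\tfrac12\min\{a_i/d_i,\ a_j/d_j\},\qquad D_b(u)=\operatorname{sign}(u)\,(|u|-b)_+ .$$
A gate passes water only when the level difference across it exceeds $b$. The band starts wide enough to close every gate and then shrinks geometrically.

**Algorithm 1** (shrinking dead-band protocol). Set $W_0\leftarrow\infty$. For $k=0,1,\dots$, every agent $i$ does the following.

1. Obtain $W(x(k))$ and $c(k)$. Stop if $W(x(k))\le\gamma$.
2. If $W(x(k))\le W_0/2$, begin a new phase: set $W_0\leftarrow W(x(k))$, $b\leftarrow W_0$ and $\epsilon\leftarrow\min\{1/2,\bar c/W_0\}$.
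3. With $s=c(k)/\bar c$, set
$$x_i(k+1)=x_i(k)+\frac s{a_i}\sum_{j\in\mathcal N_i}w_{ij}D_b\big(x_j(k)-x_i(k)\big).$$
4. Set $b\leftarrow(1-\epsilon s)b$.

Every transfer leaves the channel that is higher at the start of the step. Let $\mathcal R$ be the largest value of $\sum1/w_{ij}$ along a shortest path of $\mathcal G$. The agents do not need to know $\mathcal R$.

**Theorem 2.** Let $\mathcal G$ be any connected graph on $n\ge2$ vertices, with arbitrary areas, and let $0<\gamma<W(x(0))$. Algorithm 1 is a consensus protocol and satisfies (8). If it performs $\bar k$ updates, then
$$\sum_{k<\bar k}c(k)\le2W(x(0))\ln(4\phi)+5\bar c\,\mathcal R\Big\lceil\log_2\frac{W(x(0))}{\gamma}\Big\rceil .\tag{9}$$
For equal areas, $\mathcal R\le12n^2$.

For a small constant limit $c(k)=\bar c$, the first term dominates. Its logarithm cannot be avoided on any topology.

**Theorem 3.** For every connected graph of diameter $\phi\ge3$, there are areas and initial levels in $\{-1,1\}$ with the following property. Every consensus protocol with increments at most $c\le1/2$ satisfies
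$$W(x(k))\ge3/2\qquad\text{for all }k\le\lfloor\log_3\phi\rfloor\,\lfloor1/(2c)\rfloor .$$

The areas in Theorem 3 are very unequal. On a canal this is not needed.

**Corollary 1.** For large $n$ there is a canal with at most $n$ equal channels, and initial levels in $[-1,1]$, on which every consensus protocol with increments at most $c\le1/n$ needs $\Omega(c^{-1}\ln n)$ steps to reach $W<0.9$.

These three statements are proved in Appendix D.

## V. Comparison on a canal

Consider a canal with an even number $n\ge4$ of equal channels and a constant limit $c$. The task is to reduce $W$ from $2$ to $1$.

For protocol (1), $\omega=4/3$ and the spectral gap of $P$ is $\frac23(1-\cos\frac\pi n)\le\frac{\pi^2}{3n^2}$. Start from the corresponding eigenvector. Then $\|x\|_\infty=W/2$ falls by at most $c\pi^2/(4n^2)$ per step.

Another way to enforce rate limits is to saturate the exchange on each link, in the spirit of [3], [4]. Suppose each link transfers at most $c$ level units per step. Starting with the two halves at $1$ and $-1$, at least $n/4$ units must cross the middle link.

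| Method | Worst-case number of steps |
|---|---|
| Protocol (1) | at least $n^2/(5c)$ |
| Exchange capped at $c$ on each link | at least $n/(4c)$ |
| Algorithm 1 | at most $4\ln(4n)/c+60n^2$ |

## VI. Conclusions and continuing research

In the hydrostatic model, the worst-case leveling time of an OCN has been determined up to constants for every pumping budget. Gravity alone loses a logarithmic factor. Work comparable to the stored energy reduces the loss to $\sqrt{\ln n\ln\ln n}$, and removing it requires polynomially more. A distributed dead-band rule attains the logarithmic order, up to an additive term.

The constants have not been optimized, and those of the lower bound in Theorem 1 are very small. It remains open to attain the intermediate regimes by a simple local feedback law. The trade-off with sloped banks or limited junction throughput is also open.

## Appendix

### A. Preliminary lemmas

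**Lemma 1.** A connected line graph has a spanning tree of maximum degree at most $3$. For any positive vertex weights, each of its subtrees with at least two vertices admits a split of type 1 or 2 as in Section III-B.

*Proof.* Among any three neighbors of a channel, two meet it at the same junction and are adjacent. The children of a vertex in a depth-first search tree are pairwise nonadjacent, so there are at most two of them.

If no edge of a subtree $C$ gives a split of type 1, direct every edge toward its heavier side. Some vertex has no outgoing edge. Removing it leaves at most three components, each of weight less than $a(C)/6$. ∎

**Lemma 2.** Let a subtree $C$ be partitioned into flat subtrees $C_1,\dots,C_q$. Using only its own edges, $C$ can be made flat

(a) in time $\max_l|y(C_l)-y(C)|$, with work at most $(q-1)a(C)$;

(b) in time at most $(q-1)\max_{l,l'}|y(C_l)-y(C_{l'})|$, with no work.

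*Proof.* For (a), move all levels linearly to $y(C)$. On a tree this determines constant flows. An edge separating $S$ from $C\setminus S$ carries a total volume of at most $2\min\{a(S),a(C\setminus S)\}\le a(C)$. Edges inside a part have zero head throughout. On each of the other $q-1$ edges, the head decreases linearly from at most $2$ to $0$, so the work is at most $a(C)$.

When $q=2$, the flow goes from the higher part to the lower and needs no work. Merging adjacent parts one pair at a time proves (b). ∎

### B. Analysis of the schedule

*Proof of Proposition 1.* Choose a random channel according to the areas. Let $R_1,R_2,\dots$ be the top cells of the stages containing it. There are at most $J$ of them, because their depths are distinct and less than $J$. Let $C_l$ be its stopping cell in stage $l$, and put $z_l=z(C_l)$. After the last stage $l$, let $R_{l+1}$ be its terminal cell.

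*Late epochs have small area.* Set $h(C)=3-y(C)^2$ for nonterminal cells and $h(C)=0$ for terminal ones. We claim that
$$\mathbb E[h(R_{l+1})\mid C_l]\le3-y(C_l)^2-\tfrac12\sigma(C_l)^2 .\tag{10}$$
This is clear if $C_l$ is terminal. For a split of type 1, the child's mean has expectation $y(C_l)$ and variance at least $\frac5{36}(2\sigma(C_l))^2\ge\frac12\sigma(C_l)^2$. For type 2, the child is terminal with probability greater than $1/2$. The left side of (10) is then at most $3/2$, and the right side is at least $3/2$.

The stopping cells partition $R_l$, so $\mathbb E[y(C_l)\mid R_l]=y(R_l)$. Together with (10), this gives
$$h(R_l)-\mathbb E[h(R_{l+1})\mid R_l]\ \ge\ \mathbb E\big[(y(C_l)-y(R_l))^2+\tfrac12\sigma(C_l)^2\,\big|\,R_l\big]\ \ge\ \tfrac19\,\mathbb E[z_l^2\mid R_l].$$
The last step uses $(u+2\sigma)^2\le9(u^2+\sigma^2/2)$.

Since $0\le h\le3$, the conditional expectation of $\sum z_l^2$ from any stage onward is at most $27$. By Markov's inequality, an epoch is followed by another with conditional probability at most $27/216=1/8$. Hence epoch $r$ is reached with probability at most $8^{-r}$. The areas of the top cells of all stages of epoch $r$ therefore sum to at most $J8^{-r}$.

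*Work.* A stage of epoch $r$ has at most $4^{s_r}$ stopping cells. Its work is at most $(4^{s_r}-1)a(R)\le4^{s_*+r}a(R)$. All stages together use at most
$$\sum_{r\ge0}4^{s_*+r}J8^{-r}=2J4^{s_*}\le E/2 .$$
A terminal cell with more than one channel has area at most $(5/6)^J\le1/(2n^2)$. Making all terminal cells flat thus uses at most $1/(2n)\le E/2$.

*Time.* The duration is the maximum, over channels, of the total duration of the moves involving that channel. By (4) and the stopping rule, $|y(C_l)-y(R_l)|\le\theta_r$ in epoch $r$, and the same holds for every other stopping cell of the stage. So the pump move lasts at most $\min\{\theta_r,2\}$. There are three cases.

- If $C_l$ is terminal, this is the last stage. Together with the initial move on $C_l$, it contributes at most $4$. If no $C_l$ is terminal, the initial move alone contributes at most $2$.
- If $C_l$ is nonterminal and $z_l\le\theta_r$, the stage advances $s_r+1$ generations. It contributes at most $\theta_r+6\sigma(C_l)\le4\lambda(s_r+1)$. Such stages total at most $4\lambda J$.
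- If $C_l$ is nonterminal and $z_l>\theta_r$, then $\theta_r<4$. The stage contributes at most $4z_l\le4z_l^2/\theta_r$.

Within an epoch, $\sum z_l^2\le216+16=232$. Adding the three contributions gives (5). ∎

*Proof of the upper bound in Theorem 1.* Apply Lemma 1 recursively with unit weights, down to single channels, and use only Lemma 2(b). This gives $T_0\le6\lceil\log_{6/5}n\rceil=O(K)$. It settles bounded $n$. It also settles $E\le1/n$, where $I\ge K$.

It remains to obtain time $O(1+\sqrt{KI})$ for large $n$ and $E>1/n$. We have $J=O(K)$ and
$$S\le(-s_*)_++\sum_{(s_*)_+<m<4/\lambda}\frac1m ,$$
where $m$ ranges over the integers. Moreover, $E\ge K^2$ implies $s_*+1\ge\log_4(E/(4J))\ge g/4$ for large $n$.

Suppose $g\ge\sqrt K$. Then $E\ge K^2$. Choose $\lambda=4/(s_*+1)$, so that $S=0$ and (5) is $O(1+K/g)$. This suffices because $I\ge(\ln2)K/g^2$.

Suppose $g<\sqrt K$. Then $I\ge\ln2$. Choose $\lambda=\sqrt{I/K}$, so that $4/\lambda\le5\sqrt K$. By (5), it suffices to show that $S=O(I)$.

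- If $E\ge K^2$, then $S\le1+\ln(20\sqrt K/g)=O(I)$.
- If $E<K^2$, then $S=O\big(\ln K+(\ln\frac1E)_+\big)$. Also $g\le\min\{E,3\ln K\}$, which gives $I\ge\frac12\ln K+(\ln\frac1E)_+$ for large $n$. ∎

### C. Analysis of the hard canal

*Proof of Proposition 2.* Multiply all areas and flows by $3$. Each third of the canal then has area $1$, and the work is at most $3E$.

Let $m_j$ be the area of a reach of order $j$, and put $u_j=\sigma_jm_j$. By (6), $u_{j+1}\le u_j/128$. The partial sums of the sign pattern lie in $[-3,3]$. Hence every initial or final segment $X$ of a reach of order $j$ and nominal level $y$ satisfies
$$\Big|\sum_{i\in X}a_i(x_i(0)-y)\Big|\le3\sum_{l>j}u_l\le\frac{u_j}{32}.\tag{11}$$

Write $f_i=f_{i,i+1}$. For a reach or block $C$, let $\Pi(C)$ be the work done on the edges $\{i,i+1\}$ with $i\in C$.

A reach $C$ of order $j$ is *sealed at time $t$* if some $p\in C$, called a seal, satisfies
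$$\int_0^t|f_p|\le u_j/16 .$$
The times at which $C$ is sealed form a closed interval starting at $0$. Let $\tau(C)\in[0,\infty]$ be its supremum. A seal of a child is also a seal of its parent, so $\tau(C')\le\tau(C)$ for every child $C'$.

A reach $C$ of order $j-1$ is *cold* if
$$\Pi(C)\le B_j\sigma_j^2m_{j-1}/1536 .$$

**Step 1: sealed children prolong the seal of their parent.** Let $C$ be an active cold reach of order $j-1$. Suppose that in at least $B_j/24$ of its blocks all twelve children are sealed at time $t$. We show that $C$ is sealed at time $t+\sigma_j/4$.

One of these blocks, say $X$, satisfies
$$\Pi(X)\le\sigma_j^2m_{j-1}/64\le\sigma_ju_{j-1}/32 .$$
Let $y$ be the nominal level of $C$, and let $p$ and $q$ be seals of the first and third children in $X$. The channels $p+1,\dots,q$ have area at least $m_j$. By (11) and the seal bounds,
$$\Big|\sum_{i=p+1}^qa_i\big(x_i(t)-y-\sigma_j\big)\Big|\le2\cdot\frac{u_j}{32}+2\cdot\frac{u_j}{16}\le\frac{u_j}4 .$$
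One of these channels therefore has level at least $y+3\sigma_j/4$.

The same argument gives a channel at level at most $y-3\sigma_j/4$ in children 4–6, and one at level at least $y+3\sigma_j/4$ in children 10–12. By the rate limit, the middle channel stays at least $\sigma_j$ below the other two throughout $[t,t+\sigma_j/4]$. Crossing $X$ in either direction during this interval thus involves a total climb of at least $\sigma_j$.

By (2), the flows $f_i$ with $i\in X$ differ from one another by at most $12m_j$. Whenever $|f_p|>12m_j$, they all have the same sign and magnitude at least $|f_p|-12m_j$. The power spent in $X$ is consequently at least $\sigma_j(|f_p|-12m_j)$. Integrating, we obtain
$$\int_0^{t+\sigma_j/4}|f_p|\le\frac{u_j}{16}+3u_j+\frac{\Pi(X)}{\sigma_j}\le4u_j+\frac{u_{j-1}}{32}\le\frac{u_{j-1}}{16}.$$

**Step 2: enough channels have only active cold ancestors.** Call a reach *good* if all its proper ancestors are active and cold. Put $\psi(y)=(\cos\pi y)_+$ on $[-1,1]$. Let $Z_j$ be the sum of $m_j\psi(y)$ over the good reaches of order $j$, where $y$ is the nominal level. Then $Z_0=1$.

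The function $\psi$ vanishes on inactive reaches. For $|y|<1/2$,
$$\tfrac12\big(\psi(y+\sigma_j)+\psi(y-\sigma_j)\big)\ge\cos(\pi\sigma_j)\,\psi(y).$$
The reaches of order $j-1$ that are not cold have total area at most $4608E/(B_j\sigma_j^2)$. Hence
$$Z_j\ge\cos(\pi\sigma_j)\Big(Z_{j-1}-\frac{4608E}{B_j\sigma_j^2}\Big).$$

Let $\rho_j=\prod_{l=1}^j\cos(\pi\sigma_l)$. Since $\cos u\ge e^{-u^2}$ for $|u|\le1$, we have $\rho_j\ge\exp(-10\sum_{l=1}^j\sigma_l^2)$. Divide the recursion by $\rho_j$, sum over $j$, and use (7). This gives $Z_H\ge\rho_H/2$.

Let $\mu(C)$ be the fraction of good channels in a reach $C$, and let $C_0$ be the reach of order $0$. As $\sigma_j\le10^{-3}$,
$$\mu(C_0)\ge Z_H\ge\tfrac12\exp\Big(-\frac1{100}\sum_{j=1}^H\sigma_j\Big).\tag{12}$$

**Step 3: a reach with many good channels stays sealed.** We show by downward induction that every reach $C$ of order $j$ satisfies
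$$\mu(C)\le\exp\Big(4\tau(C)-\frac1{48}\sum_{l>j}\sigma_l\Big).\tag{13}$$
For $j=H$ this is trivial. Let $C$ have order $j-1$. We may assume that $\tau(C)<\infty$ and $\mu(C)>0$, so $C$ is active and cold.

At least $B_j/24$ children $C'$ satisfy $\tau(C')\le\tau(C)-\sigma_j/4$. Otherwise, at least $B_j/24$ of the $B_j/12$ blocks would contain no such child. Step 1, applied at the smallest value of $\tau(C')$ in these blocks, would then show that $C$ is sealed after $\tau(C)$.

All children satisfy $\tau(C')\le\tau(C)$. Averaging (13) over the children therefore gains a factor of at most
$$1-\frac{1-e^{-\sigma_j}}{24}\le e^{-\sigma_j/48},$$
which completes the induction.

**Step 4: conclusion.** Inequalities (12) and (13) give $4\tau(C_0)\ge\frac1{100}\sum_j\sigma_j-1$.

Let $t\le\tau(C_0)$ be finite, and let $p$ be a seal of $C_0$ at time $t$. By (11), the channels up to $p$ hold volume at least $1-u_0/32-u_0/16>0.9$, on an area of at most $2$. The remaining channels hold the opposite volume, also on an area of at most $2$. Hence $W(x(t))\ge0.9$. ∎

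*Proof of the lower bound in Theorem 1.* Two equal channels at levels $\pm1$ need time more than $1/2$ to reach $W<0.9$. This covers bounded $\Lambda$, and in particular bounded $n$. For large $n$, it suffices by Proposition 2 to satisfy (6), (7) and $3N\le n$ with $\sum_j\sigma_j=\Omega(\Lambda)$.

*Case $E\le K^{-8}$.* Let $L=\min\{K,\ln(1/E)\}$, with $L=K$ if $E=0$. Then $L\ge8\ln K$. Take
$$H=\lfloor K/6\rfloor,\qquad B_j=264,\qquad\sigma_j=10^{-3}\sqrt{L/K}.$$
Since $\ln264<6$, we have $3N\le n$ for large $n$. The left side of (7) is at most $10^6K^2e^{-L/2}\le10^6K^{-2}$, which tends to zero.

Finally, $\sum_j\sigma_j=\Omega(\sqrt{KL})$. For $E>0$, the bound $g\ge E/2$ gives $I\le3\ln(1/E)$. Thus $\Lambda\le\sqrt{3KL}$, and this also holds for $E=0$.

*Case $E>K^{-8}$.* Let $G=\max\{g,K^{1/4}\}$. Then $E\le e^G$ and
$$I=O\big(\ln(1+K/G^2)\big).\tag{14}$$
Indeed, if $G\ne g$, then $I=O(\ln K)$ and $K/G^2=\sqrt K$. If $G>K/6$, then (14) gives $\Lambda=O(1)$. We may therefore assume $G\le K/6$. Put
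$$M=\max\{1,\lfloor\log_4(\sqrt K/G)\rfloor\},\qquad\ell_r=2^rG\quad(1\le r\le M).$$

Form $M$ consecutive groups of indices $j$, with $\lfloor K/(3M\ell_r)\rfloor$ indices in group $r$. In that group, let $B_j$ be a multiple of $12$ in $[e^{\ell_r},e^{2\ell_r}]$, and let
$$\sigma_j=10^{-3}\min\{1,\ell_r\sqrt{M/K}\}.$$

If $M\ge2$, then $M\ell_r\le4^MG\le\sqrt K$. If $M=1$, then $3\ell_1\le K$. In both cases every group is nonempty, and group $r$ has at least $K/(6M\ell_r)$ indices. So (6) holds for large $n$, and $3N\le3e^{2K/3}\le n$.

The sum of $\sigma_j^2$ over the first $r$ groups is at most $10^{-6}\ell_r$. Since $\ell_r\ge2G$ and $H\le K$, the left side of (7) is at most $10^6K^2e^{-G/2}$. This tends to zero because $G\ge K^{1/4}$.

If $M\ge2$, each group contributes $\Omega(\sqrt{K/M})$ to $\sum_j\sigma_j$. The total is $\Omega(\sqrt{KM})$, while (14) gives $I=O(M)$.

If $M=1$, then $G>\sqrt K/16$, so $\sigma_j\ge10^{-3}/8$. The total is $\Omega(K/G)$, while (14) gives $\Lambda=O(K/G)$. ∎

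### D. Convergence analysis of consensus protocols

*Proof of Theorem 2.* Write
$$A_b(x)_i=a_i^{-1}\sum_{j\in\mathcal N_i}w_{ij}D_b(x_j-x_i).$$
An update is $x'=x+sA_b(x)=Qx$. On an edge, $a_iQ_{ij}=sw_{ij}D_b(u)/u$ with $u=x_j-x_i$, where the quotient is read as $0$ if $u=0$. This expression is symmetric in $i,j$, and $Q_{ii}\ge1/2$. The algorithm is therefore a consensus protocol.

*Feasibility.* The function $D_b$ is nondecreasing and $1$-Lipschitz. So for all vectors $x,v$ there is a row-stochastic matrix $F$ with
$$A_b(x+v)-A_b(x)=(F-\mathrm{Id})v .$$
Also $A_{\beta b}(\beta x)=\beta A_b(x)$ for $\beta>0$.

Within a phase put $\zeta=A_b(x)+\epsilon x$ and $\beta=1-\epsilon s$. Then $x'=\beta x+s\zeta$ and $b'=\beta b$. Consequently, for some row-stochastic $F$,
$$\zeta'=\beta A_b(x)+s(F-\mathrm{Id})\zeta+\epsilon\beta x+\epsilon s\zeta=\big((1-s)\,\mathrm{Id}+sF\big)\zeta .$$

At the start of the phase all gates are closed, so $\zeta=\epsilon x$. Afterwards both $\zeta$ and $\epsilon x$ evolve by convex combinations. Their entries remain in one interval of length $\epsilon W_0$. Hence $\|A_b(x)\|_\infty\le\epsilon W_0\le\bar c$, which proves (8).

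*Length of a phase.* Each step multiplies $b$ by at most $e^{-\epsilon s}$. The sum of $s$ over the steps with $b>W_0/(4\phi)$ is thus at most
$$1+\epsilon^{-1}\ln(4\phi)\le1+(2+W_0/\bar c)\ln(4\phi).$$

For the other steps, consider $U(x)=\sum_ia_i(x_i-\alpha)^2\le W_0^2/4$. Since $a^\top Q=a^\top$ and $Q_{ii}\ge1/2$,
$$U(x)-U(x')=\frac12\sum_{i,j,l}a_iQ_{ij}Q_{il}(x_j-x_l)^2\ge s\sum_{\{i,j\}\in\mathcal E}w_{ij}D_b(x_j-x_i)^2 .$$
Take a shortest path from a highest channel to a lowest one. Along it,
$$\sum|D_b(x_j-x_i)|\ge W(x)-\phi b\ge W_0/4 .$$
By Cauchy–Schwarz, $U$ falls by at least $sW_0^2/(16\mathcal R)$. The sum of $s$ over these steps is therefore at most $4\mathcal R$.

Since $w_{ij}\le1/4$, we have $\mathcal R\ge4\phi\ge1+2\ln(4\phi)$. The sum of $c(k)$ over a phase is thus at most $W_0\ln(4\phi)+5\bar c\,\mathcal R$. The values of $W_0$ sum to at most $2W(x(0))$, and there are at most $\lceil\log_2(W(x(0))/\gamma)\rceil$ phases. This proves (9).

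For equal areas, $1/w_{ij}\le2n(d_i+d_j)$. Any vertex is adjacent to at most three vertices of a shortest path, so the degrees along that path sum to at most $3n$. Hence $\mathcal R\le12n^2$. ∎

*Proof of Theorem 3.* Let $H=\lfloor\log_3\phi\rfloor$ and $h=\lfloor1/(2c)\rfloor$. Partition the vertices into layers $0,\dots,3^H$ by their distance from one end of a diameter, placing all more distant vertices in the last layer.

The *rank* of layer $\ell$ is the largest $r\le H$ with $3^r\mid\ell$. Give its channels level $(-1)^\ell$ and area $(8n)^r$. Normalizing the areas does not affect the argument.

We show by induction on $j\le H$ that, at time $jh$, all channels of rank at least $j$ are within $1/4$ of their initial levels. The case $j=0$ is clear. Assume the claim up to some $j<H$. The channels of rank at least $j$ then keep their strict signs during the next $h$ steps.

Take a layer $\ell$ of rank $r>j$. By symmetry of signs, suppose it starts at $1$. If $\ell<3^H$, the layers $p=\ell+3^j$ and $q=\ell+2\cdot3^j$ have rank $j$. They are negative and positive, respectively.

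At a given step, let $S$ consist of all layers up to $p$, together with the channels of nonpositive level in the layers strictly between $p$ and $q$. Every edge from $i\in S$ to $v\notin S$ has $x_i\le0<x_v$. The change in the volume of $S$ is therefore
$$\sum_{i\in S,\ v\notin S}\big(a_iQ_{iv}x_v-a_vQ_{vi}x_i\big)\ge0 .$$

The channels of $S$ beyond layer $\ell$ have rank at most $j$. So the volume of the layers up to $\ell$ falls by at most $cn(8n)^j$ in this step. For $\ell=3^H$ that volume is constant. The same bound holds for the layers from $\ell$ onward, by reflection.

Total volume is conserved, so layer $\ell$ loses at most $2hcn(8n)^j\le n(8n)^j$ during these $h$ steps. Adding the earlier periods, its total loss is at most $2n(8n)^j\le(8n)^r/4$. No level ever exceeds $1$, so each of its channels is within $1/4$ of $1$. This completes the induction.

Layers $0$ and $3^H$ have rank $H$ and opposite signs. Thus $W(x(Hh))\ge3/2$, and $W$ is nonincreasing along a consensus protocol. ∎

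*Proof of Corollary 1.* Use the canal of Appendix C for $E=n^{-1/2}$, and let $n'\le n$ be its number of channels. For large $n$, every schedule of work at most $E$ on it keeps $W\ge0.9$ for a time $\Omega(\ln n)$.

A doubly stochastic matrix supported on a path is symmetric, as one sees by summing its entries across each edge cut. Interpolate each step linearly over a time $c$. Edge $\{i,i+1\}$ then carries the volume $Q_{i,i+1}(x_i-x_{i+1})/n'$ at a constant rate, and (2) holds.

This flow needs work only if the level difference changes sign during the step. In that case the difference has magnitude at most $2c$ throughout the step. The work per step, summed over all edges, is thus at most $4c^2$.

The first $\lfloor c^{-1}\ln n\rfloor$ steps therefore use work at most $4(\ln n)/n\le E$. Extending them by zero flows gives a schedule of work at most $E$, and the claim follows. ∎

## References

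[1] M. Fabris, M. D. Bellinazzi, A. Furlanetto, and A. Cenedese, "Adaptive consensus-based reference generation for the regulation of open-channel networks," arXiv:2307.12233, 2023.

[2] T. Yang, Z. Meng, D. V. Dimarogonas, and K. H. Johansson, "Global consensus for discrete-time multi-agent systems with input saturation constraints," *Automatica*, vol. 50, 2014.

[3] M. Doostmohammadian, A. Aghasi, M. Vrakopoulou, and T. Charalambous, "1st-order dynamics on nonlinear agents for resource allocation over uniformly-connected networks," arXiv:2109.04822, 2021.

[4] M. Doostmohammadian and H. R. Rabiee, "Distributed automatic generation control subject to ramp-rate-limits: Anytime feasibility and uniform network-connectivity," arXiv:2509.06588, 2025.

[5] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Autom. Control*, vol. 54, 2009.

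[6] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941, 2010.

[7] M. K. Singh and V. Kekatos, "Optimal scheduling of water distribution systems," *IEEE Trans. Control Netw. Syst.*, vol. 7, 2020.

[8] O. Häggström and T. Hirscher, "Water transport on graphs," arXiv preprint, 2015.

[9] J. P. Gollin, K. Hendrey, H. Huang, T. Huynh, B. Mohar, S. Oum, N. Yang, W.-H. Yu, and X. Zhu, "Sharing tea on a graph," arXiv:2405.15353, 2024.

[10] T. Tao and B. Yang, "A uniform bound on optimal strategy length in water transport problem," arXiv:2609.30932, 2026.

[11] B. Kempkes, *Local Strategies for Robot Formation Problems*, Ph.D. dissertation, University of Paderborn, 2012.

[12] C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," *J. Mach. Learn. Res.*, vol. 22, 2021.

[13] A. Ehrenfeucht and D. Haussler, "Learning decision trees from random examples," *Inform. and Comput.*, vol. 82, 1989.

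[14] L. C. Evans, M. Feldman, and R. F. Gariepy, "Fast/slow diffusion and collapsing sandpiles," *J. Differential Equations*, vol. 137, 1997.

[15] P. Bénilan and M. G. Crandall, "Regularizing effects of homogeneous evolution equations," in *Contributions to Analysis and Geometry*, Johns Hopkins University Press, 1981.
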